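# On the Difference Between the Copas and Hjort–Jones Local Likelihood Density Estimators

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The local likelihood density estimators of Copas (1995) and of Hjort and Jones (1996) share their leading bias and variance when the local model is regular and the bandwidth $h$ is small. This equivalence is strengthened in two ways, for symmetric compactly supported kernels and at a point of positive density. First, it is proved for arbitrary models with sufficiently many bounded derivatives, without identifiability or rank conditions, provided the local approximation error $\delta\to0$ satisfies $nh^3\delta^2\to0$. For $\delta=O(h)$ this condition is necessary for equivalence uniformly over models. Second, for regular compact $p$-parameter models and $nh^{2p-1+\epsilon}\to\infty$, the leading term of the difference between the estimators is obtained, and their mean squared errors are compared at the optimal bandwidth. For even $p$ and kernels proportional to $(1-z^2)^r$, the ranking of the two methods reverses at the Epanechnikov kernel $r=1$, provided two explicit coefficients are nonzero.

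*Keywords:* local likelihood; kernel censoring; singular model; asymptotic equivalence; second order risk

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent real observations with density $f$, and let $\mathcal G$ be a family of densities. A local likelihood method selects the member of $\mathcal G$ that best fits the data near a point $x$, and reports its value at $x$. The standard example is the normal family, whose mean and variance are then fitted afresh at each point.

Two criteria are in common use. Let $K$ be a kernel and $K_h(u)=K(u/h)/h$. Hjort and Jones (1996) and Loader (1996) maximize

$$
L_H(g)=\frac1n\sum_{i=1}^nK_h(X_i-x)\log g(X_i)-\int K_h(t-x)g(t)\,dt. \tag{1.1}
$$

Copas (1995) regards observations far from $x$ as censored. With $\tau=h/K(0)$ and $\tilde f=n^{-1}\sum_iK_h(X_i-x)$, his criterion is proportional to

$$
L_C(g)=\frac1n\sum_{i=1}^nK_h(X_i-x)\log g(X_i)+\frac{1-\tau\tilde f}{\tau}\log\Big\{1-\tau\int K_h(t-x)g(t)\,dt\Big\}. \tag{1.2}
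$$

We denote the resulting estimators of $f(x)$ by $\hat f_H$ and $\hat f_C$.

Eguchi and Copas (1998) placed both methods in one class and studied it for large $h$. For small $h$, Kim, Park and Kim (2001) showed that $\hat f_C$ has the same leading variance and bias as $\hat f_H$ in models with at most four parameters. They assumed independent score functions and unique solutions of the likelihood equations. Park, Kim and Jones (2002) developed the small $h$ theory for the Eguchi–Copas class, and found that the two methods lie in a subclass with common, and best, first order behavior. These two papers are the closest earlier work.

Agreement of the leading terms in regular models leaves two questions open. One is whether the equivalence depends on regularity, which fails for mixtures, at the boundary of a parameter space, and wherever the local scores degenerate. The other is how far apart the estimators actually are, and which is better.

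This paper addresses both questions. Theorem 1 proves equivalence, in all moments, for arbitrary families with bounded derivatives, under a condition on the approximation error which is sharp when that error is $O(h)$. For regular compact $p$-parameter models, and bandwidths that are not too small, Theorem 2 gives the leading term of $\hat f_C-\hat f_H$. Theorems 3 and 4 then compare the actual mean squared errors, rather than those of a limiting distribution. For the normal model on a suitable compact parameter set, at the optimal bandwidth and where the leading bias is nonzero, Copas' estimator is eventually better with the biweight kernel and worse with the uniform kernel.

## 2. ASYMPTOTIC PROPERTIES

Throughout, $x$ is fixed, $h\to0$ and $nh\to\infty$. We write

$$
\sigma=(nh)^{-1/2},\qquad g^h(z)=g(x+hz),\qquad \langle\varphi\rangle=\int\varphi K,\qquad \|\varphi\|_K=\langle\varphi^2\rangle^{1/2}.
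$$

Put $\mathrm{MSE}_H=\mathrm E\{\hat f_H-f(x)\}^2$, and define $\mathrm{MSE}_C$ likewise. The first result uses the following assumptions.

(A.1) $K$ is a symmetric probability density which vanishes outside $[-1,1]$, and $K\le K(0)<\infty$.

(A.2) On a compact interval $\mathcal I$ with $x$ in its interior, $1/M\le f\le M$, and every $g\in\mathcal G$ has $s\ge1$ continuous derivatives with $|g^{(j)}|\le M$ for $0\le j\le s$.

The family $\mathcal G$ need not be finite dimensional, convex or closed, and $f$ need not be continuous. Maximizers may fail to exist or to be unique. In Theorem 1 we therefore allow any measurable choices of fitted densities that bring (1.1) and (1.2) within $n^{-2}$ of their suprema. The quality of the model is described by a sequence $\delta=\delta_n\to0$ such that

$$
\|g_0^h-f^h\|_K\le\delta\quad\text{for some }g_0\in\mathcal G. \tag{2.1}
$$

**Theorem 1.** *Assume (A.1).*

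*(i) Fix $s$, $M$ and $\mathcal I$. If $h^s=o(\sigma+\delta)$ and $nh^3\delta^2\to0$, then for every $q\ge1$,*

$$
\mathrm E|\hat f_C-\hat f_H|^q=o\{(\sigma+\delta)^q\},
$$

*uniformly over all pairs $(f,\mathcal G)$ satisfying (A.2) and (2.1).*

*(ii) Suppose that $\delta=O(h)$ and $\liminf nh^3\delta^2>0$. Then there are a density $f$ and two-element families $\mathcal G_n$, satisfying (2.1) and satisfying (A.2) for every $s$ with fixed $M$ and $\mathcal I$, for which*

$$
\liminf\frac{\mathrm E|\hat f_C-\hat f_H|}{\sigma+\delta}>0,\qquad \limsup\frac{\mathrm{MSE}_C}{\mathrm{MSE}_H}<1.
$$

**Remark 1.** Under (i), the biases, standard deviations and root mean squared errors of the two estimators each differ by $o(\sigma+\delta)$. The condition $nh^3\delta^2\to0$ says that $\delta=o(\sigma/h)$, so it permits approximation errors much larger than the noise. If $\delta=O(\sigma)$ and $s=6$, the smoothness used by Kim, Park and Kim (2001), then all bandwidths with $nh\to\infty$ and $nh^{13}\to0$ are covered.

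To find the exact size of the difference, we now fix $f$ and a regular model, and take exact maximizers.

(A.3) $\mathcal G=\{f(\cdot;\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact and $f(t;\theta)$ has $p+3$ continuous derivatives on an open set containing $\{x\}\times\Theta$. The density $f$ has $p+1$ continuous derivatives near $x$, and $f(x)>0$.

(A.4) Exactly one $\theta_0\in\Theta$ satisfies $f^{(j)}(x;\theta_0)=f^{(j)}(x)$ for $0\le j<p$. It is an interior point of $\Theta$. The vectors $u(x),\ldots,u^{(p-1)}(x)$ are linearly independent, where $u(t)=\partial\log f(t;\theta)/\partial\theta$ at $\theta_0$.

(A.5) $nh^{2p-1+\epsilon}\to\infty$ for some $\epsilon>0$.

Let $f_0=f(\cdot;\theta_0)$. The density and the model enter the results through the numbers $\beta_j$ and $\gamma_0,\ldots,\gamma_{p-1}$ defined by

$$
\beta_j=\frac{(f-f_0)^{(j)}(x)}{j!},\qquad \frac{u^{(p)}(x)}{p!}=\sum_{j=0}^{p-1}\gamma_j\frac{u^{(j)}(x)}{j!}. \tag{2.2}
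$$

They do not depend on the parametrization. Let $Q_j$ be the monic orthogonal polynomials for the weight $K$, and put

$$
\nu_j=\langle Q_j^2\rangle,\qquad k(z)=\sum_{j=0}^{p-1}\frac{Q_j(0)Q_j(z)}{\nu_j},\qquad V=\int K^2k^2,\qquad W=\int K^2kQ_p.
$$

Thus $kK$ is the usual equivalent kernel. Finally, let

$$
S(\varphi)=\frac1n\sum_{i=1}^nK_h(X_i-x)\,\varphi\Big(\frac{X_i-x}{h}\Big),\qquad \xi(\varphi)=S(\varphi)-\mathrm ES(\varphi).
$$

We write $Y_n=O_*(a_n)$ if $(\mathrm E|Y_n|^q)^{1/q}=O(a_n)$ for every $q\ge1$, and define $o_*$ similarly.

**Theorem 2.** *Assume (A.1) and (A.3)–(A.5). Put $\rho=\sigma+h^p$ and $\omega=h+(nh^{2p-1})^{-1/2}$, so that $\omega\to0$. Then, for every $p\ge1$,*

$$
\hat f_C-\hat f_H=-\frac{\gamma_0f(x)}{K(0)}\,h^{p+1}\big\{\beta_p\nu_ph^p+\xi(Q_p)\big\}+O_*(h^{p+1}\rho\,\omega). \tag{2.3}
$$

*Here $\xi(Q_p)/\sigma$ is asymptotically normal with mean zero and variance $f(x)\int K^2Q_p^2$.*

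If $\gamma_0\beta_p\ne0$, the root mean square distance between the estimators therefore has exact order $h^{p+1}(\sigma+h^p)$. Theorems 1 and 2 together cover every bandwidth sequence.

**Corollary 1.** *Under (A.1), (A.3) and (A.4), whenever $h\to0$ and $nh\to\infty$,*

$$
\mathrm E(\hat f_C-\hat f_H)^2=o\{(nh)^{-1}\}+O(h^{4p+2}).
$$

For the comparison of risks, write the common leading bias as $Bh^{\bar p}$, where

$$
\begin{aligned}
&\bar p=p, &&B=-\beta_pQ_p(0) &&\text{for even }p,\\
&\bar p=p+1, &&B=Q_{p-1}(0)\frac{\nu_p}{\nu_{p-1}}(\beta_{p+1}+\gamma_{p-1}\beta_p) &&\text{for odd }p.
\end{aligned}
$$

This bias and the variance $f(x)V/(nh)$ belong to the first order theory of the papers cited in Section 1. We rederive them only because we need control of the moments of the remainders.

**Theorem 3.** *Assume (A.1) and (A.3)–(A.5).*

*(i) If $p$ is even, then*

$$
\mathrm{MSE}_C-\mathrm{MSE}_H=\frac{2\gamma_0f(x)}{K(0)}\,h^{p+1}\Big\{\beta_p^2\nu_pQ_p(0)h^{2p}-\frac{f(x)W}{nh}\Big\}+O(h^{p+1}\rho^2\omega).
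$$

*(ii) If $p$ is odd and $\sigma=O(h^{p+1})$, then*

$$
\mathrm{MSE}_C-\mathrm{MSE}_H=-\frac{2\gamma_0f(x)}{K(0)}\,\beta_p\nu_pB\,h^{3p+2}+o(h^{3p+2}).
$$

The comparison persists when each estimator is given its own best bandwidth. For $B\ne0$, let $h_*$ minimize $B^2h^{2\bar p}+f(x)V/(nh)$. Let $m_C$ and $m_H$ be the infima of the two mean squared errors over $h\in[h_*/2,2h_*]$. For even $p$ put

$$
\Lambda_p(K)=\frac{2}{(2p+1)K(0)}\Big\{\frac{\nu_p}{Q_p(0)}-\frac{2pW}{V}\Big\}.
$$

**Corollary 2.** *Under (A.1), (A.3) and (A.4), if $B\neq0$, then*

$$
\frac{m_C}{m_H}=
\begin{cases}
1+\gamma_0f(x)\Lambda_p(K)\,h_*^{p+1}+o(h_*^{p+1}), & p\text{ even},\\[2mm]
1-\dfrac{2\gamma_0f(x)\beta_p\nu_p}{(2p+3)K(0)B}\,h_*^{p}+o(h_*^{p}), & p\text{ odd}.
\end{cases}
$$

*The same expansions hold for $\mathrm{MSE}_C/\mathrm{MSE}_H$ at any common bandwidth $h\sim h_*$.*

For even $p$, the ranking is thus decided by the sign of the model coefficient $\gamma_0$ and the sign of a kernel constant, when both are nonzero. The latter sign can be determined throughout the usual family of kernels.

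**Theorem 4.** *Let $K(z)$ be proportional to $(1-z^2)^r$ on $[-1,1]$, with $r\ge0$. For every even $p$,*

$$
\operatorname{sign}\Lambda_p(K)=(-1)^{p/2}\operatorname{sign}(1-r).
$$

*In particular, $\Lambda_p(K)=0$ exactly when $r=1$. For two parameters,*

$$
\Lambda_2(K)=\frac{24(r-1)}{5K(0)(2r+3)(2r+5)(4r+3)}.
$$

**Remark 2.** Consider the normal model with mean $\mu$ and variance $v$, and put $\ell=f'(x)/f(x)$. The matching equations in (A.4) are

$$
\mu=x+v\ell,\qquad \log f(x)=-\tfrac12\log(2\pi v)-\tfrac12v\ell^2.
$$

The last expression decreases strictly from $+\infty$ to $-\infty$ in $v$, so there is a unique solution. Let $\Theta\subset\mathbb R\times(0,\infty)$ be any compact set with this solution in its interior. The scores are proportional to $t-\mu$ and $(t-\mu)^2-v$, whose Wronskian at $x$ is $v+(x-\mu)^2>0$. Hence (A.4) holds, and (2.2) gives

$$
\gamma_0=-\frac1{v+(x-\mu)^2}<0.
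$$

Suppose that $f$ is three times continuously differentiable near $x$, with $f(x)>0$ and $f''(x)\ne f_0''(x)$. Then, for all large $n$, we have $m_C<m_H$ if $r>1$ and $m_C>m_H$ if $r<1$. The direction of the comparison does not depend on $f$ or $x$.

**Remark 3.** If a linear combination of the scores equals one near $x$, as in log-polynomial models, then (2.2) gives $\gamma_0=0$. When a leading coefficient in Corollary 2 vanishes, as it also does for the Epanechnikov kernel with even $p$, the corollary gives only a bound. We do not determine the next term.

## 3. PROOFS

We take $n$ sufficiently large throughout, and $c$, $C$ denote positive constants which may change from line to line. For a function on $[-1,1]$, let $\|\varphi\|=\sup|\varphi|+\sup|\varphi'|$. Define

$$
N=1+\sigma^{-1}\Big\{|\xi(1)|+\int_{-1}^1|\xi(1_{(y,1]})|\,dy\Big\}.
$$

For $|\varphi|\le1$ and $q\ge2$, Rosenthal's inequality gives $\mathrm E|\xi(\varphi)|^q\le C(\sigma^q+\sigma^{2q-2})\le C\sigma^q$. Minkowski's inequality and the identity $\varphi(z)=\varphi(-1)+\int_{-1}^z\varphi'$ then yield

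$$
N=O_*(1),\qquad |\xi(\varphi)|\le\sigma N\|\varphi\|\quad\text{for all }\varphi\in C^1[-1,1]. \tag{3.1}
$$

Hjort and Jones (1996, Section 2.3) observed that their criterion replaces Copas' logarithmic term by a linear one. The first lemma expresses the discrepancy as a penalty.

**Lemma 1.** *Assume (A.1) and (A.2). On the event $\sigma N\le1/(2M)$, $L_C$ equals $L_H-D$ up to a term free of $g$, where*

$$
D(g)=\int_{\tilde f}^{\langle g^h\rangle}\frac{\tau(y-\tilde f)}{1-\tau y}\,dy,\qquad 0\le D(g)\le\tau(\langle g^h\rangle-\tilde f)^2.
$$

*Proof.* On this event, $\tilde f=\langle f^h\rangle+\xi(1)$ lies in $[1/(2M),2M]$. As a function of $y=\langle g^h\rangle$, the difference $L_C-L_H$ is $y+\tau^{-1}(1-\tau\tilde f)\log(1-\tau y)$. Its derivative is $-\tau(y-\tilde f)/(1-\tau y)$, and $1-\tau y\ge1/2$ on the range of integration. ∎

**Lemma 2.** *Assume (A.1), (A.2) and (2.1). Put $\bar\rho=\sigma+\delta+h^s$ and $\lambda_g=\log(g^h/g_0^h)$, and let $\hat g$ be either fitted density. On the event $\sigma N\le1/(2M)$,*

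$$
\hat g^h\ge c\ \text{ on }[-1,1],\qquad \|\lambda_{\hat g}\|\le C\bar\rho N.
$$

*On the whole sample space, $|\hat g(x)-g_0(x)|\le C\bar\rho N$. The constants depend only on $K$, $M$ and $s$.*

*Proof.* We first work on the stated event. Since $D\ge0$, both fitted densities satisfy

$$
L_H(\hat g)\ge L_H(g_0)-D(g_0)-n^{-2}. \tag{3.2}
$$

We have $\langle g_0^h\rangle\ge1/M-\delta$, and $g_0^h$ varies by at most $2Mh$. Hence $g_0^h\ge1/(2M)$, and the right side of (3.2) is at least $-C$. The left side is at most $\tilde f\log\{\hat g(x)+Mh\}$. It follows that $\hat g^h\ge c$, where we may take $c\le1/(2M)$.

For any $g\in\mathcal G$ with $g^h\ge c$, we have $|\lambda_g|\le C$ and $|\lambda_g^{(s)}|\le Ch^s$. Let $\pi_g$ be the Taylor polynomial of $\lambda_g$ at zero of degree $s-1$. All norms on polynomials of that degree are equivalent, so

$$
\|\lambda_g-\pi_g\|\le Ch^s,\qquad \|\pi_g\|+\|\lambda_g\|\le C(\|\lambda_g\|_K+h^s). \tag{3.3}
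$$

With $\lambda=\lambda_{\hat g}$, it follows that

$$
\begin{aligned}
L_H(\hat g)-L_H(g_0)&=\xi(\lambda)+\langle\lambda(f^h-g_0^h)\rangle-\langle g_0^h(e^\lambda-1-\lambda)\rangle\\
&\le C\sigma N(\|\lambda\|_K+h^s)+\delta\|\lambda\|_K-c\|\lambda\|_K^2.
\end{aligned}
$$

Since $D(g_0)\le\tau(\delta+\sigma N)^2$, comparison with (3.2) gives $\|\lambda\|_K\le C\bar\rho N$. Now (3.3) bounds $\|\lambda\|$, and hence $|\hat g(x)-g_0(x)|$. Off the event, $|\hat g(x)-g_0(x)|\le M\le2M^2\sigma N$. ∎

A small penalty can move the maximizer over a nonconvex set a long way when there is a near tie. The next lemma shows that noise makes such ties unlikely, uniformly in the set. The convexity idea comes from the proof of uniqueness of Gaussian maximizers in Kim and Pollard (1990, Lemma 2.6). Quantitative bounds for near-maximizers of Gaussian processes are given by Ota (2026). We prove the version needed here, in which the noise is only asymptotically normal.

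**Lemma 3.** *Let $Z_n$ converge in law to a nonsingular normal vector $Z$ in $\mathbb R^s$. For each $n$, let $A_n$ and $v_n=(v_{n,0},\ldots,v_{n,s-1})^t$ be nonrandom functions on a nonempty set, with $A_n$ bounded above and $|v_n|\le C$. Suppose that on an event $E_n$, two random elements $g_n$ and $g_n'$ bring $A_n+Z_n^tv_n$ within $\varepsilon_n$ of its supremum, where $\varepsilon_n\to0$ is nonrandom. Then*

$$
\mathrm E\big\{|v_{n,0}(g_n)-v_{n,0}(g_n')|\,1_{E_n}\big\}\to0.
$$

*Proof.* The function $\Phi_n(y)=\sup_g\{A_n(g)+y^tv_n(g)\}$ is convex and $C$-Lipschitz. Fix $a>0$, let $e=(1,0,\ldots,0)^t$, and put

$$
H_n(y)=\Phi_n(y+ae)-2\Phi_n(y)+\Phi_n(y-ae)\ge0.
$$

Any $\varepsilon_n$-maximizer $g$ satisfies $\Phi_n(Z_n\pm ae)\ge\Phi_n(Z_n)-\varepsilon_n\pm av_{n,0}(g)$. Using opposite signs for $g_n$ and $g_n'$, we obtain on $E_n$

$$
a|v_{n,0}(g_n)-v_{n,0}(g_n')|\le H_n(Z_n)+2\varepsilon_n.
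$$

The functions $H_n$ are uniformly bounded and uniformly Lipschitz, so $\mathrm EH_n(Z_n)-\mathrm EH_n(Z)\to0$.

The integral of $H_n$ along a line parallel to $e$ equals $a^2$ times the total increase in the slope of $\Phi_n$ on that line. It is therefore at most $2Ca^2$. The first coordinate of $Z$ has a bounded conditional density given the others, so $\mathrm EH_n(Z)\le C'a^2$. The upper limit of the expectation in the lemma is thus at most $C'a$. Let $a\downarrow0$. ∎

**Proof of Theorem 1.** (i) Here $\bar\rho\sim\sigma+\delta$. It suffices to consider an arbitrary sequence of admissible pairs $(f_n,\mathcal G_n)$ and show that every subsequence has a further subsequence along which the conclusion holds. Put

$$
Z_n=\sigma^{-1}\big(\xi(1),\xi(z),\ldots,\xi(z^{s-1})\big)^t.
$$

Its covariance matrix has entries $\int K^2z^{j+l}f_n^h+O(h)$, so its eigenvalues are bounded away from zero and infinity. Pass to a subsequence along which this matrix converges. The independent summands of $Z_n$ are bounded by $C\sigma$, so $Z_n$ has a nonsingular normal limit.

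Fix $a\ge1$ and let $E_n=\{N\le a\}$. By Lemma 2, on $E_n$ both fitted densities belong to the nonrandom set

$$
\mathcal G_{n,a}=\{g\in\mathcal G_n:\ g^h\ge c,\ \|\lambda_g\|\le Ca\bar\rho\},
$$

which contains $g_0$. On this set define $A_n(g)=\mathrm E\{L_H(g)-L_H(g_0)\}/(\sigma\bar\rho)$, and let $v_n(g)$ be the coefficient vector of $\pi_g/\bar\rho$. By (3.3), $v_n$ is uniformly bounded. On $E_n$, uniformly over $\mathcal G_{n,a}$,

$$
\frac{L_H(g)-L_H(g_0)}{\sigma\bar\rho}-A_n(g)-Z_n^tv_n(g)=\frac{\xi(\lambda_g-\pi_g)}{\sigma\bar\rho}=O(h^s/\bar\rho)=o(1).
$$

Also $|\langle g^h\rangle-\tilde f|=O(\bar\rho)$ there, so Lemma 1 gives

$$
\frac{D(g)}{\sigma\bar\rho}=O(h\bar\rho/\sigma)=O\{h+(nh^3\delta^2)^{1/2}\}=o(1).
$$

Finally, $n^{-2}=o(\sigma\bar\rho)$. Thus Lemma 3 applies to the two fitted densities. Since $v_{n,0}(g)=\bar\rho^{-1}\log\{g(x)/g_0(x)\}$ and $g(x)\le M$, it gives

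$$
\mathrm E\big\{\bar\rho^{-1}|\hat f_C-\hat f_H|\,1_{\{N\le a\}}\big\}\to0.
$$

By Lemma 2, $\bar\rho^{-1}|\hat f_C-\hat f_H|\le CN$ everywhere. As $a$ is arbitrary and $N=O_*(1)$, all moments of this ratio tend to zero.

(ii) The assumptions imply $\sigma=O(h\delta)=o(\delta)$. Let $f$ be uniform on $[x-\frac12,x+\frac12]$, and let $\mathcal I=[x-\frac18,x+\frac18]$. On $\mathcal I$ define

$$
g_1(t)=1+\varepsilon,\qquad g_2(t)=1+\varepsilon'(t-x)/h.
$$

Here $\varepsilon=c_1\delta$, and $\varepsilon'>0$ solves $\langle\log(1+\varepsilon'z)\rangle=\log(1+\varepsilon)-\varepsilon$. A solution exists by continuity, with $\varepsilon'\sim\varepsilon\nu_1^{-1/2}$. Choose $c_1\in(0,1]$ so small that $\varepsilon'\le h$, and extend $g_1$ and $g_2$ to probability densities. Then $\mathcal G_n=\{g_1,g_2\}$ satisfies (2.1), and (A.2) with $M=2$.

The choice of $\varepsilon'$ makes $\mathrm EL_H(g_1)=\mathrm EL_H(g_2)$. Therefore

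$$
\frac{L_H(g_1)-L_H(g_2)}{\sigma\varepsilon}=\frac{\xi\{\log(g_1^h/g_2^h)\}}{\sigma\varepsilon}
$$

converges to a centered normal law with variance $\int K^2(1-z\nu_1^{-1/2})^2>0$. Since $\tilde f=1+o_p(\varepsilon)$, we also have

$$
\frac{D(g_1)-D(g_2)}{\sigma\varepsilon}=\frac{\tau\varepsilon}{2\sigma}\{1+o_p(1)\},
$$

and $\tau\varepsilon/\sigma$ is bounded away from zero. Hence $L_H$ selects $g_1$ with probability tending to $1/2$, while the upper limit of the corresponding probability for $L_C$ is less than $1/2$. The estimation error is $\varepsilon$ when $g_1$ is selected and zero otherwise. Both assertions follow. ∎

**Proof of Theorem 2.** Note that $\omega=h^{1-p}\rho$, so $h\le\omega$ and $\rho\le\omega$.

*Step 1: local coordinates.* Put $\eta_j(\theta)=\partial_t^j\log f(x;\theta)/j!$ for $0\le j<p$. By (A.4), $\eta$ is a coordinate system near $\theta_0$. On a small ball around $\eta^0=\eta(\theta_0)$, Taylor's formula gives

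$$
\log f(x+t;\theta(\eta))=\sum_{j<p}\eta_jt^j+t^p\psi(t,\eta),
$$

where $\psi$ has three bounded derivatives. Write $\psi_j=\partial\psi/\partial\eta_j$. Evaluating (2.2) in these coordinates shows that $\psi_j(0,\eta^0)=\gamma_j$.

Apply Lemma 2 with $s=p$, $g_0=f_0$ and $\delta=Ch^p$. The coefficients of $\pi_{\hat g}$ are $h^j(\hat\eta_j-\eta_j^0)$. Hence, on the event $E=\{\omega N\le c_0\}$ with $c_0$ small, both fits satisfy

$$
|\hat\eta-\eta^0|\le C\omega N,\qquad \sup_{|z|\le1}|\hat g^h(z)-f^h(z)|\le C\rho N. \tag{3.4}
$$

By compactness of $\Theta$ and uniqueness of $\theta_0$, a sufficiently small $c_0$ forces both maximizers into the interior of the coordinate neighborhood. In Steps 2 and 3 we work on $E$, and the constants in all $O$ terms are nonrandom.

Denote the two fits by $g_H,g_C$ and their coordinates by $\eta^H,\eta^C$. For $i\in\{H,C\}$, define the residual functional and the rescaled scores by

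$$
R_i(\varphi)=S(\varphi)-\langle\varphi g_i^h\rangle,\qquad \varphi_j^i(z)=z^j+h^{p-j}z^p\psi_j(hz,\eta^i).
$$

By (3.1) and (3.4),

$$
|R_i(\varphi)|\le C\rho N\|\varphi\|. \tag{3.5}
$$

Differentiating the criteria with respect to $h^j\eta_j$ gives, for $0\le j<p$,

$$
R_H(\varphi_j^H)=0,\qquad R_C(\varphi_j^C)=-\kappa\langle\varphi_j^Cg_C^h\rangle,\qquad\text{where }\ \kappa=\frac{\tau R_C(1)}{1-\tau\langle g_C^h\rangle}. \tag{3.6}
$$

*Step 2: the size of $\kappa$.* We have $\|\varphi_j^i-z^j\|=O(h)$, and $\kappa=O(h\rho N)$ by (3.5). So (3.6) implies

$$
R_i(z^j)=O(h\rho N),\qquad 0\le j<p. \tag{3.7}
$$

Taylor's formula, (3.4) and the identity $h^p\omega=h\rho$ give

$$
f^h(z)-g_i^h(z)=P_i(z)+\beta_ph^pz^p+O(h\rho N), \tag{3.8}
$$

where $P_i$ is a polynomial of degree less than $p$ with $P_i(0)=f(x)-\hat f_i$. Put $T=\beta_p\nu_ph^p+\xi(Q_p)$, so that $|T|\le C\rho N$. The polynomial $Q_p$ is orthogonal to $P_i$, and $z^p-Q_p$ has degree less than $p$. Therefore

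$$
R_i(z^p)=R_i(Q_p)+O(h\rho N)=T+O(h\rho N). \tag{3.9}
$$

Copas' equation in (3.6) with $j=0$ reads

$$
\{1+O(h)\}R_C(1)=-h^pR_C\{z^p\psi_0(hz,\eta^C)\}.
$$

Since $\|z^p\psi_0(hz,\eta^C)-\gamma_0z^p\|=O(\omega N)$, we conclude from (3.5) and (3.9) that

$$
\kappa=-\tau h^p\{\gamma_0T+O(\rho\omega N^2)\},\qquad |\kappa|\le Ch^{p+1}\rho N. \tag{3.10}
$$

*Step 3: the effect of $\kappa$ on the fit.* Let $d_j=h^j(\eta_j^C-\eta_j^H)$, so that $|\eta^C-\eta^H|\le h^{1-p}|d|$. Subtracting the equations in (3.6) gives

$$
\langle\varphi_j^C(g_C^h-g_H^h)\rangle=\kappa\langle\varphi_j^Cg_C^h\rangle+R_H(\varphi_j^C-\varphi_j^H). \tag{3.11}
$$

We have $\|\varphi_j^C-\varphi_j^H\|\le Ch^{2-p}|d|$, so the last term is $O(h\omega N|d|)$ by (3.5). Moreover,

$$
\log(g_C^h/g_H^h)=\sum_{l<p}d_lz^l+O(h|d|),
$$

and both $g_C^h$ and $g_H^h$ equal $f(x)+O(\omega N)$. By the mean value theorem, (3.11) becomes

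$$
\sum_{l<p}\langle z^{j+l}\rangle d_l=\kappa\langle z^j\rangle+O\{\omega N(|d|+|\kappa|)\},\qquad 0\le j<p.
$$

The matrix $(\langle z^{j+l}\rangle)$ is invertible, and $(\langle z^j\rangle)$ is its first column. For small $c_0$ the term in $|d|$ can be absorbed, which gives $d=(\kappa,0,\ldots,0)^t+O(\omega N|\kappa|)$. Consequently, on $E$,

$$
\hat f_C-\hat f_H=\{f(x)+O(\omega N)\}d_0=-f(x)\gamma_0\tau h^pT+O(h^{p+1}\rho\omega N^2).
$$

*Step 4: the complement of $E$.* By Lemma 2, $|\hat f_i-f(x)|\le C\rho N$ everywhere, and the same bound holds for $T$. For every $m$,

$$
N1_{E^c}\le(\omega/c_0)^mN^{m+1}.
$$

By (A.5), $\omega$ is bounded by a positive power of $h$. The contribution of $E^c$ is therefore $O_*(\rho h^A)$ for every $A>0$. This proves (2.3).

Finally, for fixed polynomials $\varphi$ and $\chi$,

$$
\mathrm E\,\xi(\varphi)\xi(\chi)=\sigma^2\Big\{f(x)\int K^2\varphi\chi+O(h)\Big\}. \tag{3.12}
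$$

The asymptotic normality of $\xi(Q_p)/\sigma$ follows from Lindeberg's theorem. ∎

**Proof of Corollary 1.** Along the indices with $\sigma\ge h^p$, apply Theorem 1(i) with $s=p+1$ and $\delta=Ch^p$. Along the remaining indices $nh^{2p+1}>1$, so (A.5) holds and Theorem 2 applies. ∎

**Proof of Theorem 3.** We keep the notation of the proof of Theorem 2. Calculations are made on $E$, and Step 4 disposes of its complement. For every polynomial $P$ of degree less than $p$ we have $\langle kP\rangle=P(0)$. Applying this to $z^p-Q_p$ gives $\langle kz^p\rangle=-Q_p(0)$.

(i) By (3.7), $R_H(k)=O(h\rho N)$. Evaluating $R_H(k)$ by means of (3.8) gives

$$
\hat f_H-f(x)=\xi(k)-\beta_pQ_p(0)h^p+O_*(h\rho). \tag{3.13}
$$

With $\Delta=\hat f_C-\hat f_H$,

$$
\mathrm{MSE}_C-\mathrm{MSE}_H=2\mathrm E[\Delta\{\hat f_H-f(x)\}]+\mathrm E\Delta^2. \tag{3.14}
$$

Substitute (2.3) and (3.13), and use (3.12). Since $\mathrm E\Delta^2=O(h^{2p+2}\rho^2)$, the result follows.

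(ii) Now $\rho=O(h^p)$, $\omega=O(h)$ and $Q_p(0)=0$. Write $k=\sum_{j<p}k_jz^j$, so that $k_{p-1}=Q_{p-1}(0)/\nu_{p-1}$. The polynomial $zk$ is orthogonal to $z^j$ for $j\le p-2$ by the reproducing property, and also for $j=p-1$ because $Q_p(0)=0$. Hence

$$
zk=k_{p-1}Q_p,\qquad \langle kz^{p+1}\rangle=k_{p-1}\nu_p.
$$

Expand $f^h-g_H^h$ through degree $p+1$. The term of degree $p$ is annihilated by $k$, whatever its coefficient. By (3.4), therefore,

$$
R_H(k)=\xi(k)+f(x)-\hat f_H+k_{p-1}\nu_p\beta_{p+1}h^{p+1}+o(h^{p+1})N.
$$

On the other hand,

$$
\Big\|\sum_{j<p}k_j\varphi_j^H-k-hk_{p-1}\gamma_{p-1}z^p\Big\|=O(h^2N).
$$

Together with (3.5), (3.6), (3.9) and $\sigma=O(h^{p+1})$, this gives

$$
R_H(k)=-k_{p-1}\gamma_{p-1}\beta_p\nu_ph^{p+1}+O(h^{p+2}N^2).
$$

Comparing the two expressions for $R_H(k)$, we obtain

$$
\hat f_H-f(x)=\xi(k)+Bh^{p+1}+o_*(h^{p+1}). \tag{3.15}
$$

In the present range (2.3) reduces to

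$$
\Delta=-\frac{\gamma_0f(x)}{K(0)}\beta_p\nu_ph^{2p+1}+O_*(h^{2p+2}).
$$

Substitute these in (3.14), and use $\mathrm E\xi(k)=0$, $\xi(k)=O_*(h^{p+1})$ and $\mathrm E\Delta^2=O(h^{4p+2})$. ∎

**Proof of Corollary 2.** Every bandwidth sequence in $[h_*/2,2h_*]$ satisfies (A.5), and $\sigma$ has exact order $h^{\bar p}$ along it. By (2.3), (3.13) and (3.15), both mean squared errors equal

$$
\{B^2h^{2\bar p}+f(x)V\sigma^2\}\{1+o(1)\}
$$

along every such sequence, and hence uniformly on the interval. If $h\sim h_*$, then $f(x)V\sigma^2\sim2\bar pB^2h^{2\bar p}$. Dividing the expressions in Theorem 3 by $\mathrm{MSE}_H$ gives the expansions at a common bandwidth.

Now choose $h_C$ and $h_H$ which attain $m_C$ and $m_H$ within a factor $1+h_*^{p+2}$. The uniform approximation forces $h_C\sim h_H\sim h_*$. Up to factors $1+O(h_*^{p+2})$, the ratio $m_C/m_H$ is bounded below by $\mathrm{MSE}_C/\mathrm{MSE}_H$ at $h_C$, and above by the same ratio at $h_H$. Both bounds have the stated expansion. ∎

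**Proof of Theorem 4.** The expression $\nu_p/Q_p(0)-2pW/V$ is homogeneous of degree one in $K$. To find its sign we may thus take $K=(1-z^2)^r$. The $Q_j$ are monic Gegenbauer polynomials, and we use the following standard formulas (Szegő, 1975, Section 4.7):

$$
Q_{j+1}=zQ_j-b_jQ_{j-1},\qquad b_j=\frac{\nu_j}{\nu_{j-1}}=\frac{j(j+2r)}{(2j+2r-1)(2j+2r+1)}, \tag{3.16}
$$

$$
(1-z^2)Q_j'=(j+2r+1)zQ_j-(2j+2r+1)Q_{j+1}, \tag{3.17}
$$

$$
KQ_j=(-1)^j\frac{\Gamma(j+2r+1)}{\Gamma(2j+2r+1)}\frac{d^j}{dz^j}(1-z^2)^{j+r}. \tag{3.18}
$$

By (3.16), $Q_p(0)$ has sign $(-1)^{p/2}$. Put $J_j=\int K^2Q_j^2$, and for odd $j$ put

$$
I_j=\int K^2\frac{Q_j^2}{z^2},\qquad G_j=\int K^2\frac{Q_jQ_{j+1}}{z}.
$$

By (3.18) and Poisson's integral for the Bessel function $\mathcal J$, the Fourier transform of $KQ_j$ at $\zeta>0$ has modulus

$$
C_r\,\frac{2^j\,\Gamma(j+r+1)\Gamma(j+2r+1)}{\Gamma(2j+2r+1)}\,\zeta^{-r-1/2}\,|\mathcal J_{j+r+1/2}(\zeta)|.
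$$

The Weber–Schafheitlin formula (Watson, 1944, Section 13.41) gives

$$
\int_0^\infty\zeta^{-2r-1}\mathcal J_{j+r+1/2}(\zeta)^2\,d\zeta=C_r'\,\frac{\Gamma(j+1/2)}{\Gamma(j+2r+3/2)}.
$$

The positive constants $C_r$ and $C_r'$ do not depend on $j$. Parseval's identity now yields

$$
\frac{J_j}{J_{j-1}}=\frac{(j+2r)^2(2j-1)}{(2j+2r-1)^2(2j+4r+1)}. \tag{3.19}
$$

For odd $j$, integrating the derivative of $(1-z^2)^{2r+1}Q_j^2/z$ over $[-1,1]$ shows that

$$
\int(1-z^2)^{2r+1}\frac{Q_jQ_j'}{z}=(2r+1)J_j+\frac{I_j-J_j}{2}.
$$

Multiplying (3.17) by $K^2Q_j/z$ and integrating, we therefore find

$$
G_j=\frac{(2j+1)J_j-I_j}{2(2j+2r+1)}. \tag{3.20}
$$

For odd $j$ define

$$
y_j=\frac{I_j}{J_j},\qquad t_j=\frac{(2j+1)(2j+2r+3)}{j+2}.
$$

Take $j=p-1$. Since $p$ is even, $k$ has degree $p-2$. The polynomial $zk$ is orthogonal to all polynomials of degree at most $p-2$, and $\langle kz^p\rangle=-Q_p(0)$. Hence $k=-Q_p(0)Q_j/(\nu_jz)$, and $W/V=-\nu_jG_j/\{Q_p(0)I_j\}$. By (3.16) and (3.20),

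$$
\frac{\nu_p}{Q_p(0)}-\frac{2pW}{V}=\frac{p(2j+1)\nu_j}{(2j+2r+1)Q_p(0)}\Big(\frac1{y_j}-\frac1{t_j}\Big). \tag{3.21}
$$

It remains to show that $y_j-t_j$ has the sign of $r-1$ for every odd $j$.

Since $I_1=J_0$, (3.19) gives $y_1=4r+3$, while $t_1=2r+5$. Thus $y_1-t_1=2(r-1)$. For even $m\ge2$, (3.16) gives

$$
I_{m+1}=J_m-2b_mG_{m-1}+b_m^2I_{m-1}.
$$

Insert (3.20), divide by $J_m$, and use (3.19). With $A=m+2r$, the result is

$$
\frac{A(A+1)(2m+1)}{2A+3}\,y_{m+1}=(A-m)(A+m+1)+\frac{m(m+1)(2A+1)}{2m-1}\,y_{m-1}.
$$

We have $t_{m-1}=(2m-1)(A+m+1)/(m+1)$ and $t_{m+1}=(2m+3)(A+m+5)/(m+3)$, and also

$$
(A+m+1)(2A+3)(m+3)-(A+1)(2m+3)(A+m+5)=2(r-1)(2m+6r+3).
$$

The recursion can therefore be written as

$$
\begin{aligned}
\frac{A(A+1)(2m+1)}{2A+3}\,(y_{m+1}-t_{m+1})={}&\frac{m(m+1)(2A+1)}{2m-1}\,(y_{m-1}-t_{m-1})\\
&+\frac{2A(2m+1)(2m+6r+3)}{(2A+3)(m+3)}\,(r-1).
\end{aligned}
$$

All three coefficients are positive, so the assertion about signs follows by induction.

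Finally, (3.21) also holds for the normalized kernel, for which $Q_2(0)=-\nu_1$. Taking $p=2$, $y_1=4r+3$ and $t_1=2r+5$ gives the formula for $\Lambda_2(K)$. ∎
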